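\documentclass[a4paper,11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\pd}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\done}{\hfill $\Box$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\mo}{mo}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\LARGE Geometries generated by a visual context:\\ The critical modulus of continuity
\par\bigskip
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}\small{\bf Abstract} ---
In the model of geometric--optical illusions due to Ehm and Wackermann, a pattern of curves with unit tangent field $v$ (the ``context'') equips the visual field with the metric $I+2\alpha\,v\otimes v$. We ask which geometries arise in this way, exactly and up to isometry, when $v$ is merely continuous. The answer changes abruptly within the family of moduli of continuity
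\[
\exp\Big(-a\sqrt{\log(1/r)\,\log\log(1/r)}\,\Big),
\]
each of which is weaker than every H\"older condition. For all $\alpha>0$ the critical value is $a=1/\sqrt2$. Above it, a context whose metric is locally isometric to a smooth one is automatically locally Lipschitz; if it covers the plane and the curvature does not change sign, it consists of parallel lines. Below it, every $C^1$ metric $g$ on the plane with bounded gradient, $\det g=1+2\alpha$ and $\sup\tr g<2+2\alpha$ is isometric to the metric of a context. We also find the limiting radius of a disc on which a continuous context can create hyperbolic geometry. The case $a=1/\sqrt2$ is left open.
\end{quote}

\section{Introduction}\label{intro}

A straight line drawn across a pencil of rays looks bent. This figure of Hering \cite{Her61} belongs to a large family of ``geometric--optical illusions'' in which the apparent shape of a {\em target} depends on a surrounding {\em context}. Such figures bear on an old question of mathematical psychology, namely what the geometry of visual space is. Luneburg \cite{Lun47} argued that binocular space has constant negative curvature; Suppes \cite{Sup77} reviews this and competing answers. The illusions suggest that the answer depends on what the visual field contains.

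Ehm and Wackermann \cite{EW12} turned this suggestion into a formula. They represent the context by a unit vector field $v$, and predict that a straight target is seen as a geodesic of the metric $G_v=I+2\alpha\,v\otimes v$, where $\alpha$ measures the strength of the illusion. The model was extended to circular targets in \cite{EW16}; a related model based on cortical connectivity is given in \cite{FSC18}. The contexts examined in \cite[Section~4.1]{EW12} turned out to be either flat or to have Gaussian curvature of both signs, so that none of them yields a classical non-Euclidean geometry. One would like to know whether this reflects the choice of patterns or a law of the model. Which geometries can a context generate?

The present paper shows that there is such a law, and determines how much regularity of $v$ it needs. Down to a certain modulus of continuity, a context that generates a smooth geometry is locally Lipschitz and satisfies a differential identity. On the whole plane this identity forces the curvature to change sign unless the context lines are straight and parallel. Just past that modulus the restriction disappears, and a context can generate any $C^1$ metric on the plane that has bounded gradient, the right area element, and uniformly less anisotropy than $G_v$. A similar contrast is familiar from isometric embeddings \cite{Nas54,Kui55,CDS12}, where the dividing line is sought among the H\"older classes. Here it lies below all of them, at
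\[
\exp\Big(-\sqrt{\big(\tfrac12+o(1)\big)\log(1/r)\,\log\log(1/r)}\,\Big).
\]

We formulate the problem in Section~\ref{RP} and state the two main theorems in Section~\ref{ana}. Section~\ref{exs} applies them to rotationally symmetric geometries, including the hyperbolic one. Limitations and earlier work are discussed in Section~\ref{disc}. The proofs are collected in the Appendix.

\section{Realization problem for Hering type illusions}\label{RP}

Throughout, $\alpha>0$ is fixed and need not be small. We put $\lambda=\sqrt{1+2\alpha}$. A {\em context} on an open set $\Xi\subseteq\real^2$ is a continuous vector field $v$ with $|v|=1$, and $v^\bot$ is its counterclockwise rotation by $90^\circ$. The metric
\begin{equation}\label{metric}
G_v=I+2\alpha\,v\otimes v
\end{equation}
stretches lengths by the factor $\lambda$ along $v$ and leaves them unchanged along $v^\bot$. Thus
\begin{equation}\label{dettr}
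\det G_v=1+2\alpha,\qquad \tr G_v=2+2\alpha .
\end{equation}
Conversely, a continuous metric on a simply connected domain with this determinant and trace has the eigenvalues $\lambda^2$ and $1$, and so is of the form (\ref{metric}).

Let $N$ be a surface with a Riemannian metric $g$. We say that $v$ {\em generates} $g$ if there is a locally bi-Lipschitz map $u:\Xi\to N$ such that
\begin{equation}\label{iso}
u^*g\equiv Du^T g(u)\,Du=G_v\qquad\mbox{almost everywhere.}
\end{equation}
Every $C^1$ local isometry qualifies. If $g$ is of class $C^\infty$ we say that $v$ {\em has a smooth geometry}, and we write $K(x)$ for the Gaussian curvature of $g$ at $u(x)$.

\medskip\noindent
{\bf Realization problem [{\sc rp}]: }{\em Given a metric $g$ and a modulus of continuity, decide whether $g$ is generated by a context with that modulus.}

\medskip
The moduli that matter are
\[
\mu_a(r)=\exp\Big(-a\sqrt{\log(1/r)\,\log\log(1/r)}\,\Big)\qquad(a>0,\ 0<r\le e^{-3}).
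\]
A context is {\em of class $a$} if locally $|v(x)-v(x')|\le C\mu_a(|x-x'|)$ for some constant $C$. The condition becomes stronger as $a$ grows. A H\"older continuous context, whatever its exponent, is of class $a$ for every $a$.

\begin{rem}{\em
Solutions of (\ref{iso}) are known in elasticity as mappings with constant principal strains \cite{Gev92,CG00}. Up to a constant factor, (\ref{metric}) is also the metric of an activated nematic elastomer sheet \cite{ASK14}, and {\sc rp} is the inverse design problem for such sheets \cite{GAE19}. The results below apply to both settings.}
\end{rem}

\section{Analysis of the realization problem}\label{ana}

\subsection{Rigid contexts}

\begin{thm}\label{t:rigid}
Let $a>1/\sqrt2$, and let $v$ be a context of class $a$ that has a smooth geometry. Then $v$ and the derivative of the map $u$ in (\ref{iso}) are locally Lipschitz. Moreover, in the sense of distributions,
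\begin{equation}\label{curv}
\frac{1+2\alpha}{2\alpha}\,K=\dv(v\,\dv v)=-\dv(v^\bot\dv v^\bot).
\end{equation}
\end{thm}

The last expression in (\ref{curv}) is the quantity $\mathfrak C$ of \cite{EW12}. For smooth $v$ the identity is known \cite{ASK14,GAE19}, and the content of the theorem is the gain of regularity. Along the context curves and along their orthogonal trajectories, (\ref{curv}) gives two Riccati equations in which $K$ enters with opposite signs. Curvature of either sign therefore focuses one of the two families of curves.

\begin{rem}{\em
``Lipschitz'' cannot be replaced by $C^1$. Near a curve consisting of a straight segment and a tangent circular arc, the normal lines form a context that is flat and Lipschitz but not $C^1$.}
\end{rem}

\subsection{Flexible contexts}

By (\ref{dettr}), a metric generated by a context has determinant $1+2\alpha$ and trace $2+2\alpha$ in suitable coordinates. Below the critical value it is enough to find coordinates in which the determinant is right and the trace is smaller.

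\begin{thm}\label{t:flex}
Let $0<a<1/\sqrt2$ and $\nu>0$. Let $g$ be a $C^1$ metric tensor on $\real^2$ with bounded gradient such that
\begin{equation}\label{short}
\det g=1+2\alpha,\qquad \sup\tr g<2+2\alpha .
\end{equation}
Then there are a context $v$ of class $a$ on $\real^2$ and an area-preserving $C^1$ diffeomorphism $\Phi$ of $\real^2$ with
\[
\Phi^*g=G_v\quad\mbox{everywhere},\qquad \sup|\Phi-\id|\le\nu .
\]
\end{thm}

No condition is imposed on the curvature, and $g$ may have points where it is a multiple of $I$. The percepts predicted for $v$ are exactly the preimages under $\Phi$ of the shortest paths of $g$.

\subsection{Origin of the critical modulus}

The following picture is informal, but it guides both proofs. Equation (\ref{iso}) is a hyperbolic system whose characteristics are the context curves and their orthogonal trajectories. Suppose that $v$ oscillates across one of these families with amplitude $\eps$ and wavelength $h$. Left alone, neighboring curves would collide after a distance $h/\eps$. They can be kept apart by finer oscillations of the other family, which act through their mean square. That mean square must be of order $\eps^2$, and it must vary over the distance $h$.

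Now an oscillation of wavelength $\ell$ needs a distance of about $\ell/\eps$ to change its mean square. Hence $\ell$ is at most about $\eps h$. On the other hand, the mean square can be shared among about $\log(1/\eps)$ different wavelengths, each carrying a smaller amplitude. One step down the cascade thus has the effect
\begin{equation}\label{cascade}
h\ \longmapsto\ \eps h,\qquad \eps\ \longmapsto\ \eps\big/\sqrt{\log(1/\eps)} .
\end{equation}
Lemma~\ref{l:up} in the Appendix shows that amplitudes cannot decay substantially faster than this unless $v$ is Lipschitz. Lemma~\ref{l:step} shows that this rate can be approached. The constant $1/\sqrt2$ comes from iterating (\ref{cascade}), with $A=\log(1/\eps)$, $L=\log(1/h)$ and $\kappa=1$ in the following statement.

\begin{lem}\label{l:seq}
Let $\kappa>0$, and suppose that $A_q\to\infty$, $A_{q+1}-A_q\sim\frac12\log A_q$ and $L_{q+1}-L_q\sim\kappa A_q$ as $q\to\infty$. Then $L_{q+1}\sim L_q$ and $A_q^2\sim L_q\log L_q/(2\kappa)$.
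\end{lem}

\section{Examples}\label{exs}

Let $(r,\vartheta)$ be polar coordinates, put $s=r^2/2$, and let $m=m(s)$ be smooth and positive with $m(0)=1$. The metric
\begin{equation}\label{rot}
g=\lambda\,\big(m^{-1}dr^2+m\,r^2d\vartheta^2\big)\qquad\mbox{has curvature}\qquad K=-(sm)''/\lambda .
\end{equation}
In Cartesian coordinates it satisfies (\ref{short}) precisely when $m$ stays in a compact subset of $(1/\lambda,\lambda)$. We use two types of functions $m$.

\medskip\noindent
{\bf Type 1} (rounded cones): $m=1+cs/(1+s)$ with $1/\lambda<1+c<\lambda$. Here $K=-2c/(\lambda(1+s)^3)$ is negative everywhere, zero, or positive everywhere, according to the sign of $c$. These examples show that the constant $1/\sqrt2$ is optimal in both theorems.

\begin{prop}\label{p:plane}
Consider contexts of class $a$ on the whole plane that have a smooth geometry.
\begin{enumerate}
\item[(a)] If $a>1/\sqrt2$, then $K$ takes both positive and negative values unless $v$ is constant.
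\item[(b)] If $a<1/\sqrt2$, there are such contexts with $K>0$ everywhere, others with $K<0$ everywhere, and non-constant ones with $K\equiv0$. None of these is locally Lipschitz.
\end{enumerate}
\end{prop}

For $c=0$ the metric $g$ is Euclidean. Theorem~\ref{t:flex} then gives a non-constant context in which every straight target, however long, is seen within the distance $2\nu$ of its true position.

\medskip\noindent
{\bf Type 2} (hyperbolic geometry): $m=1+\lambda K_0s/2$ with $K_0>0$, so that $K=-K_0$. The condition $m<\lambda$ now limits the radius, and no other choice of coordinates does better.

\begin{prop}\label{p:hyp}
Let $\Xi$ be a disc of radius $R$. If $K_0R^2<4(1-1/\lambda)$, then for each $a<1/\sqrt2$ some context of class $a$ on $\Xi$ has a smooth geometry with $K\equiv-K_0$. If $K_0R^2>4(1-1/\lambda)$, no context on $\Xi$ has such a geometry.
\end{prop}

For the average value $\alpha=0.05$ measured in \cite{EW12}, the limit is $K_0R^2\approx0.186$.

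\section{Discussion}\label{disc}

The results have the following limitations.

1.~Nothing is proved for $a=1/\sqrt2$. Likewise, we do not treat equality in the trace condition of (\ref{short}) or in Proposition~\ref{p:hyp}, and we prescribe no boundary values.

2.~The contexts in \cite{EW12} are continuously differentiable. Those of Theorem~\ref{t:flex} in general are not, and we do not claim that their stream lines are unique. Their shortest paths are well defined, but the perturbation formula of \cite{EW12} does not apply to them.

3.~A drawing has finitely many strokes and an observer has finite acuity. Our theorems concern the idealization of a context as a continuous field, and they make no empirical claim.

The published work on (\ref{iso}) known to us concerns the two ends of the regularity scale. Smooth solutions exist locally \cite{DY84,GAE19}. Gevirtz \cite{Gev92} and Chuaqui and Gevirtz \cite{CG00} derived global restrictions on regular solutions from the blow-up of derivatives, and Griniasty, Aharoni and Efrati \cite{GAE19} obtained bounds of the same kind for nematic sheets. The step from (\ref{curv}) to Proposition~\ref{p:plane}(a) is a version of their argument. At the other end, convex integration yields many Lipschitz maps with prescribed singular values \cite{DM99,MS99}, for which $v$ is only measurable.

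Closest in spirit to Theorem~\ref{t:flex} is the work of Chen, Vasseur and Yu \cite{CVY24}, who construct non-unique continuous solutions of $2\times2$ conservation laws. They too let each family of waves absorb errors left by the other, under the assumption that the genuine nonlinearity is small compared with the curvature of the wave curves. Our equation has no such small parameter, and the gain comes from sharing the mean square among many wavelengths. A further stimulus was the doubly periodic function with nowhere vanishing trace-free Hessian behind Alp\"oge's counterexample to the smooth Carath\'eodory conjecture; see \cite{AU26}. It suggested that one family of waves can repair the zeros of the other. The overall scheme of successive corrections is that of Nash \cite{Nas54}.

The proof of Theorem~\ref{t:rigid} borrows three tools: the quadratic mollification estimate of \cite{CET94,CDS12}, Dafermos' device of integrating over strips on both sides of a characteristic \cite{Daf06}, and the dyadic martingale of a Zygmund function \cite{AP89}. In its usual applications the first tool requires a H\"older exponent above a fixed positive threshold. We avoid this by keeping the mollification length fixed and extracting information at larger scales only.

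In summary, the changes of sign of the curvature observed in \cite{EW12} reflect a law of the model for contexts that cover the plane. For contexts with a smooth geometry this law needs much less than differentiability, but it does not follow from continuity alone, and the transition takes place at $a=1/\sqrt2$.

\section*{Appendix}

\subsection*{A1. The recursion}

{\em Proof of Lemma \ref{l:seq}. }
The increments of $A_q/\log A_q$ tend to $1/2$, so $A_q\sim\frac12q\log q$. Summation gives $L_q\sim\frac\kappa4q^2\log q$. Hence $L_q\log L_q\sim\frac\kappa2q^2\log^2q\sim2\kappa A_q^2$. \done

\subsection*{A2. Rigidity}

Theorem~\ref{t:rigid} is local. We may therefore assume that $u$ is bi-Lipschitz near a square $Q_R=[-R,R]^2$ and takes its values in a closed disc of isothermal coordinates, $g=e^{2\varphi(w)}|dw|^2$. The Jacobian of a bi-Lipschitz map has one sign, and we take it to be positive. Fix $\eta\in(0,1/4)$ with $2a^2(1-\eta)>1$.

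For a set $Q$ let $\mo(Q)$ be the root mean square deviation of $Du$ from its average over $Q$. Let $E(R,\ell)$ be the supremum of $\mo(Q)$ over all axis-parallel squares $Q\subseteq Q_R$ of side $\ell$.

\begin{lem}\label{l:camp}
$E(R,\ell)=O(\mu_a(\ell))$ as $\ell\to0$.
\end{lem}

\noindent{\em Proof. }
By (\ref{iso}) the cofactor matrix of $Du$ equals $\lambda\,Du\,G_v^{-1}$. Its rows are divergence free, so $\dv(G_v^{-1}\nabla u_j)=0$ for $j=1,2$. We use Campanato's argument \cite[Chapter~III]{Gia83}. On a disc $B_r$ let $\tilde u$ solve the equation with coefficients frozen at the center and with the boundary values of $u$. Since $Du$ is bounded, the energy estimate bounds the root mean square of $Du-D\tilde u$ by $C\mu_a(r)$. The interior estimates for $\tilde u$ then give
\[
\mo(B_{\tau r})\le\tfrac12\mo(B_r)+C\mu_a(r)
\]
for a fixed small $\tau$. As $\mu_a(\tau r)/\mu_a(r)\to1$, iteration yields $\mo(B_r)=O(\mu_a(r))$, uniformly in the center. \done

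\medskip
In the next two lemmas $R$ may be replaced by any smaller number. Constants, and the meaning of ``small,'' depend only on $\lambda$, $\varphi$ and $\eta$.

Suppose that $E(R,\ell)\le\eps$, where $\ell\le\eps$ and $\eps$ is small, and put $M=\eps/\ell\ge1$. Let $u_\ell$ be the convolution of $u$ with a standard mollifier supported in the square of side $\ell$. We consider it on $Q_{R-\ell}$, where $|D^2u_\ell|\le CM$. Put $U=(u,Du)$ and
\[
F(w,P)=e^{2\varphi(w)}\big(\tr P^TP,\ \det P\big).
\]
Then $F(U)$ is the constant $(1+\lambda^2,\lambda)$. Expand $F(U(x'))$ to first order about $U_\ell(x)$, with quadratic remainder, and integrate in $x'$ against the mollifier and against its gradient. This gives $F(U_\ell)=(1+\lambda^2,\lambda)+O(\eps^2)$ and $\nabla(F(U_\ell))=O(\eps M)$. The singular values $m_1>m_2$ of $e^{\varphi(u_\ell)}Du_\ell$ therefore satisfy
\begin{equation}\label{sing}
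m_1=\lambda+O(\eps^2),\qquad m_2=1+O(\eps^2),\qquad \nabla m_i=O(\eps M).
\end{equation}

Write $e^{\varphi(u_\ell)}Du_\ell\,e_i=m_i\bar e_i$, where $(e_1,e_2)$ and $(\bar e_1,\bar e_2)$ are the standard basis rotated by smooth angles $\theta$ and $\bar\theta$. The gradients of these angles are $O(M)$. The coframe $e^1,e^2$ dual to $e_1,e_2$ satisfies $de^1=d\theta\wedge e^2$ and $de^2=-d\theta\wedge e^1$. The coframe $m_1e^1,m_2e^2$ is orthonormal for $u_\ell^*g$, and it satisfies the same equations with $d\theta$ replaced by
\[
\varpi=d\bar\theta+u_\ell^*(\pd_1\varphi\,dw_2-\pd_2\varphi\,dw_1).
\]
Comparing the two sets of equations we find
\begin{equation}\label{struct}
(m_1d\theta-m_2\varpi)(e_1)=dm_1(e_2),\qquad (m_1\varpi-m_2d\theta)(e_2)=dm_2(e_1).
\end{equation}
Define the 1-forms
\[
\rho=\frac{\lambda(\lambda\,d\theta-\varpi)}{\lambda^2-1},\qquad \sigma=\frac{\lambda\varpi-d\theta}{\lambda^2-1}.
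\]
They are $O(M)$, and
\begin{equation}\label{forms}
d\theta=\rho+\sigma,\qquad \varpi=\lambda^{-1}\rho+\lambda\sigma,\qquad d\rho=-d\sigma=O(1).
\end{equation}
By (\ref{sing}) and (\ref{struct}),
\begin{equation}\label{char}
\rho(e_1)=dp_1(e_2)+O(\eps^2M),\qquad \sigma(e_2)=dp_2(e_1)+O(\eps^2M),
\end{equation}
where $p_1$ and $p_2$ are constant multiples of $m_1-\lambda$ and $m_2-1$. Thus $p_i=O(\eps^2)$ and $\nabla p_i=O(\eps M)$.

\begin{lem}\label{l:key}
In this situation let $\delta=\eps^{1-\eta/2}$ and $0<h\le\min(\eps,\ell\eps^{-1+\eta})$. Suppose that the disc $B$ of radius $3h/\eps$ about $x_0$ lies in $Q_{R-\ell}$, and that $|Du_\ell(x)-Du_\ell(x')|\le\delta$ whenever $x,x'\in B$ and $|x-x'|\le h$. Then
\begin{equation}\label{zyg}
|u_\ell(x_0+z)+u_\ell(x_0-z)-2u_\ell(x_0)|\le C\eps|z|\qquad(|z|\le h).
\end{equation}
\end{lem}

\noindent{\em Proof. }
Note that $hM\le\eps^\eta$, so that $\delta^2hM\le\eps^2$ and $\delta hM\le\eps$.

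{\em Step 1: coordinates along a characteristic.} Let $\gamma$ be the integral curve of $e_1$ with $\gamma(0)=x_0$. Put $\tau=e_1(\gamma)$, $\tau^\bot=e_2(\gamma)$, and
\[
X(t,y)=\gamma(t)+y\,\tau^\bot(t),\qquad \psi(t,y)=\theta(X(t,y))-\theta(\gamma(t))\qquad(|t|\le h/\eps,\ |y|\le h).
\]
The map $X$ need not be injective. We have $\psi=O(\delta)$ and $X_t=(1-y\kappa)\tau$, where $\kappa(t)=O(M)$ is the curvature of $\gamma$. At $X(t,y)$ the frame $(e_1,e_2)$ is $(\tau,\tau^\bot)$ rotated by $\psi$. Write $X^*\rho=P\,dt+S\,dy$.

The second equation in (\ref{char}) gives $\sigma(\tau^\bot)=O(\delta M)$, whence
\begin{equation}\label{S}
S=\psi_y+O(\delta M).
\end{equation}
The first equation reads $\rho(\tau)\cos\psi+S\sin\psi=\pd_yp_1+O(\delta\eps M)$. Therefore $\rho(\tau)=\pd_y(p_1-\frac12\psi^2)+O(\delta^2M)$. Since $P=(1-y\kappa)\rho(\tau)$ and $\kappa\,(p_1-\frac12\psi^2)=O(\delta^2M)$, we obtain
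\begin{equation}\label{P}
P=f_y+O(\delta^2M),\qquad f=(1-y\kappa)(p_1-\tfrac12\psi^2)=-\tfrac12\psi^2+O(\eps^2).
\end{equation}

{\em Step 2: a Hamilton--Jacobi inequality.} Put
\[
Z(t,y)=\int_0^yS(t,y')\,dy',\qquad \Delta(t,y)=\int_0^y\big(Z(t,y')-Z(t,-y')\big)\,dy',
\]
and $\psi_\pm=\psi(t,\pm y)$. From $d\rho=O(1)$ we get $Z_t=P(t,y)-P(t,0)+O(h)$. With (\ref{P}) this yields
\[
\Delta_t=f(t,y)+f(t,-y)-2f(t,0)+O(\delta^2hM+h^2)=-\tfrac12(\psi_+^2+\psi_-^2)+O(\eps^2).
\]
By (\ref{S}) we have $Z=\psi+O(\delta hM)$, and so $\Delta_y^2=(\psi_+-\psi_-)^2+O(\eps^2)$. Consequently
\[
\Delta_t+\tfrac14\Delta_y^2\le C\eps^2,\qquad \Delta(t,0)=0 .
\]
Along a line of slope $dy/dt=\pm\eps$, the function $\Delta$ thus increases at a rate of at most $(C+1)\eps^2$. For $0<s\le h$ apply this on the segments from $(-s/\eps,0)$ to $(0,s)$ and from $(0,s)$ to $(s/\eps,0)$. The result is $|\Delta(0,s)|\le(C+1)\eps s$.

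Put $\psi_i(s)=\theta(x_0+s\,e_i(x_0))-\theta(x_0)$. Since $Z=\psi+O(\eps)$, we have shown for $i=2$ that
\begin{equation}\label{odd}
\int_0^1\big(\psi_i(rs)-\psi_i(-rs)\big)\,dr=O(\eps)\qquad(|s|\le h).
\end{equation}
The case $i=1$ follows on replacing $(e_1,e_2,\rho,\sigma,p_1)$ by $(e_2,-e_1,\sigma,\rho,-p_2)$.

{\em Step 3: arbitrary directions.} Let $z=z_1e_1(x_0)+z_2e_2(x_0)$ with $|z|\le h$. Consider the rectangle with opposite corners $x_0$ and $x_0+z$ whose sides are parallel to these two vectors. By (\ref{char}), the integral of $\rho$ over a side parallel to $e_1(x_0)$ is $O(\delta hM)=O(\eps)$. The same holds for $\sigma$ over a side parallel to $e_2(x_0)$. By (\ref{forms}) and Stokes' theorem, along either half of the boundary from $x_0$ to $x_0+z$,
\[
\int\sigma=\psi_1(z_1)+O(\eps),\qquad \int\rho=\psi_2(z_2)+O(\eps).
\]
Hence, up to $O(\eps)$, the angles $\theta$ and $\bar\theta$ increase by $\psi_1+\psi_2$ and $\lambda\psi_1+\lambda^{-1}\psi_2$, respectively. Taylor's formula, (\ref{sing}), and the inequalities $\delta^2\le\eps$ and $h\le\eps$ now give
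\[
Du_\ell(x_0+z)=Du_\ell(x_0)+B_1\psi_1(z_1)+B_2\psi_2(z_2)+O(\eps),
\]
with bounded matrices $B_i$ that do not depend on $z$. The second difference in (\ref{zyg}) equals $\int_0^1(Du_\ell(x_0+rz)-Du_\ell(x_0-rz))z\,dr$, so (\ref{odd}) finishes the proof. \done

\begin{lem}\label{l:up}
There is a constant $C_1\ge1$ with the following property. Let $\eps$ be small, $E(R,\ell)\le\eps$, and $h=\ell\eps^{-1+\eta}\le\eps$. Put $R'=R-30h/\eps$. Then (\ref{zyg}) holds for all $x_0\in Q_{R'}$, and
\[
E(R',h)\le C_1\,\eps\sqrt{\log(1/\eps)} .
\]
\end{lem}

\noindent{\em Proof. }
Let $h_j=2^{j-J}h$ for $0\le j\le J$, where $J=O(\log(1/\eps))$ is chosen so that $\ell/2<h_0\le\ell$. For a coordinate vector $e$ put $q_s(x)=(u_\ell(x+se)-u_\ell(x))/s$. If (\ref{zyg}) holds for $|z|\le s$ at all points within the distance $2s$ of $x$, then
\begin{equation}\label{quot}
q_s(x)-q_{s/2}(x)=O(\eps),\qquad q_s(x)-q_s(x')=O(\eps)\quad(|x-x'|\le s).
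\end{equation}
For the second estimate, apply (\ref{zyg}) to both diagonals of the parallelogram with vertices $x$, $x'$, $x'+se$, $x+se$. Also $q_{h_0}=\pd_eu_\ell+O(\eps)$, because $|D^2u_\ell|\le C\eps/\ell$.

We claim that (\ref{zyg}) holds for $|z|\le h_j$ on $Q_{R-20h_j/\eps}$. For $j=0$, Lemma~\ref{l:key} applies directly. Assume the claim for $j-1$. Summing (\ref{quot}) over the scales shows that, on $Q_{R-17h_j/\eps}$, the matrix $Du_\ell$ varies by at most $C\eps J\le\delta$ over distances up to $h_j$. So Lemma~\ref{l:key} applies again, with the same constant, and the claim follows.

Now subdivide a square $Q\subseteq Q_{R'}$ of side $h$ dyadically, $J$ times. The average of $\pd_eu_\ell$ over a square of side $s$ is the average of $q_s$ over one of its sides. By (\ref{quot}), the averages of $Du_\ell$ over a dyadic square and over its children differ by $O(\eps)$. On the smallest squares $Du_\ell$ varies by $O(\eps)$. Martingale differences are orthogonal, so the variance of $Du_\ell$ over $Q$ is $O(\eps^2J)$. Finally, the mean square of $Du-Du_\ell$ is $O(\eps^2)$ on each square of side $\ell$ that meets $Q$, and hence on $Q$. \done

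\bigskip\noindent
{\em Proof of Theorem \ref{t:rigid}. }
Given a small $\ell_0$, put $\eps_0=\ell_0^{3/4}$ and define decreasing sequences by
\[
C_1\eps_{q+1}\sqrt{\log(1/\eps_{q+1})}=\eps_q,\qquad \ell_{q+1}=\ell_q\,\eps_{q+1}^{1-\eta}.
\]
The numbers $T_q=\ell_q/\eps_{q+1}$ satisfy $T_0\le\ell_0^{1/5}$ and $T_{q+1}\le T_q/2$. Apply Lemma~\ref{l:seq} to $A_q=\log(1/\eps_q)$ and $L_q=\log(1/\ell_q)$, with $\kappa=1-\eta$. By the choice of $\eta$ it gives $\mu_a(\ell_q)=o(\eps_q)$. Lemma~\ref{l:camp} then shows that $E(R,\ell_q)\le\eps_q$ for some large $q$. Applying Lemma~\ref{l:up} $q$ times, we arrive at
\[
E\big(R-60\,\ell_0^{1/5},\ \ell_0\big)\le\ell_0^{3/4}.
\]
This holds for all small $\ell_0$. By Campanato's characterization of H\"older spaces \cite[Chapter~III]{Gia83}, $Du$ is of class $C^{3/4}$ on $Q_{R/2}$.

Fix $T=\min(1,R/120)$. For small $h$ put $\eps=h/T$ and $\ell=h\eps^{1-\eta}$. Then $\ell^{3/4}=o(\eps)$, so both $E(R/2,\ell)$ and $|Du-Du_\ell|$ are at most $\eps$. Lemma~\ref{l:up} gives
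\[
|u(x+z)+u(x-z)-2u(x)|\le Ch^2/T\qquad(x\in Q_{R/4},\ |z|=h).
\]
Thus $Du$ is locally Lipschitz, and by (\ref{iso}) so is $v$.

The equations (\ref{struct}) now hold almost everywhere for $u$ itself, with $m_1=\lambda$, $m_2=1$ and $e_1=v$. They say that $\rho(v)=\sigma(v^\bot)=0$. Since $d\theta(v^\bot)=\dv v$ and $d\theta(v)=-\dv v^\bot$, it follows that $\rho=(\dv v)\,e^2$ and $\sigma=-(\dv v^\bot)\,e^1$. Hence $d\rho$ and $d\sigma$ have the densities $\dv(v\dv v)$ and $\dv(v^\bot\dv v^\bot)$. On the other hand $d\varpi=-\lambda K\,dx_1\wedge dx_2$, and the definitions of $\rho$ and $\sigma$ give (\ref{curv}). \done

\subsection*{A3. Wave profiles}

We need two waves whose quadratic effects add up to nearly a constant. The first, $s$, is a smoothed square wave. The second, $V$, is switched on briefly whenever $s$ passes through zero. A bar denotes the mean in $y$.

\begin{lem}\label{l:prof}
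For each integer $n\ge2$ there are smooth functions $s(\zeta,t)$ and $V(\zeta,t,y)$, defined for $\zeta\in[0,1]$ and $t,y\in\real$ and vanishing for $\zeta=0$, such that
\begin{equation}\label{cell}
|V_t+V_y^2+s^2-\zeta^2|\le C/n .
\end{equation}
The function $V$ is $2\pi$-periodic in $y$ with mean zero. The function $s$ is periodic in $t$ with mean zero, and has a period $\le n^{Cn}$ that does not depend on $\zeta$. Both functions and their derivatives up to order four are bounded by $n^{Cn}$. The constant $C$ is absolute.
\end{lem}

\noindent{\em Proof. }
Choose $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put
\[
P(\tau,\xi)=\chi(\tau)\big(\sin\xi-\tfrac12\tau\cos^2\xi\big),\qquad k_j=n^{2j},\qquad U_j(y)=\sum_{1\le i<j}\cos k_iy,
\]
\[
w=\sum_{j=1}^nw_j,\qquad w_j(t,y)=k_j^{-1}P\big(k_jt,\ k_j(y-tU_j(y))\big).
\]
Then $w=0$ for $|t|\ge1$, and $\overline{w_y^2}=n/2$ at $t=0$. We claim that
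\begin{equation}\label{hj}
w_t+\tfrac12w_y^2=O(1),\qquad w_y=O(n).
\end{equation}
Fix $t$, and let $J\le n$ be the largest index with $k_J|t|<1$. Terms with $j>J$ vanish, and if there is no such index there is nothing to prove. We have $\pd_yw_j=(1-tU_j')P_\xi$ and $\pd_tw_j=P_\tau-U_jP_\xi$, where $|U_j|\le n$ and $|tU_j'|\le2n^{2(j-J-1)}$. For $j<J$ the argument of $P$ is within $O(n^{1+2(j-J)})$ of $(0,k_jy)$. Hence
\[
\pd_yw_j=U_{j+1}-U_j+O(n^{1+2(j-J)}),\qquad \pd_tw_j=-\tfrac12(U_{j+1}^2-U_j^2)+O(n^{2+2(j-J)}).
\]
Summing, and evaluating $P_\xi,P_\tau$ at the argument belonging to $j=J$, we get
\[
w_y=U_J+P_\xi+O(1/n),\qquad w_t=-\tfrac12U_J^2+P_\tau-U_JP_\xi+O(1).
\]
This proves (\ref{hj}).

Let $c^{-2}\in[n/2,Cn^2]$ be the maximum of $\overline{w_y^2}$, attained at $t_*$. Put
\[
\tilde w(t,y)=c\,w(t_*+2ct,y),\qquad \mathcal E(t)=\overline{\tilde w_y^2},\qquad V^*=\tilde w-\overline{\tilde w}.
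\]
These functions vanish for $|t|\ge1/c$, and $0\le\mathcal E\le\mathcal E(0)=1$. By (\ref{hj}) we have $\tilde w_t+\tilde w_y^2=O(1/n)$. Subtracting the mean gives $V^*_t+(V^*_y)^2=\mathcal E+O(1/n)$.

Let $\mathrm{sg}:\real\to[-1,1]$ be smooth and equal to the sign function outside $(-1,1)$. Put
\[
s^*(t)=\mathrm{sg}(Nt)\sqrt{1-(1-1/n)\,\mathcal E(t)},\qquad N=n(1+\sup|\mathcal E'|).
\]
Since $1-\mathcal E\le1/n$ for $|t|\le1/N$, we have $(s^*)^2=1-\mathcal E+O(1/n)$ everywhere.

Finally let $\zeta_0=1/(n(1+\sup|V_t^*|))$ and $T=2/(c\zeta_0)$. For $|t|\le T$ define
\[
s=\zeta\,s^*\big((\zeta+\zeta_0)t\big),\qquad V=\zeta\,V^*\big((\zeta+\zeta_0)t,\,y\big).
\]
Then (\ref{cell}) holds. Near $t=\pm T$ we have $V=0$ and $s=\pm\zeta$. The rules $V(t+2T)=V(t)$ and $s(t+2T)=-s(t)$ therefore give smooth extensions, and $s$ has mean zero. The bounds on $T$ and on the derivatives follow from $k_j\le n^{2n}$. \done

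\subsection*{A4. One step of the construction}

Let $\Sp$ be the set of positive definite symmetric $2\times2$ matrices of determinant one. Pulling back by an area-preserving map takes $\Sp$-valued fields to $\Sp$-valued fields, so only the trace has to be adjusted. For small $\eps$ put
\[
n=n(\eps)=\big\lfloor\log(1/\eps)\big/(\log\log(1/\eps))^2\big\rfloor .
\]
Then $n^{Cn}=\eps^{-o(1)}$ for every fixed $C$.

\begin{lem}\label{l:step}
Let $0<\eta<1/4$ and $2<b_-<b_+$. There is $C_0$ such that the following holds for all sufficiently small $\eps$ and all $M>0$. Let $H:\real^2\to\Sp$ and $f:\real^2\to[0,\eps^2]$ be of class $C^1$, with $b_-\le\tr H\le b_+$. Let $e$ be a continuous unit eigenvector field of $H$, and suppose that
\begin{equation}\label{hyp}
|\nabla H|\le M,\qquad |\pd_eH|,\ |\nabla\tr H|,\ |\nabla f|\le\eps M,\qquad |\pd_ef|\le\eps^2M .
\end{equation}
Put $\widehat M=M\eps^{-1-4\eta}$. Then there is a smooth area-preserving diffeomorphism $\Psi$ of $\real^2$ such that, with $H'=\Psi^*H$:
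\begin{enumerate}
\item[(a)] $|\tr H'-\tr H-f|\le C_0\,\eps^2/n$;
\item[(b)] $|\Psi-\id|\le\eps^2/M$, $\ |D\Psi-I|\le\eps^{1-\eta}$, $\ |D^2\Psi|\le\widehat M$, and $\Psi=\id$ at distances greater than $1/M$ from $\{f>0\}$;
\item[(c)] for a continuous unit eigenvector field $e'$ of $H'$,
\[
|\nabla H'|\le\widehat M,\qquad |\pd_{e'}H'|,\ |\nabla\tr H'|\le\eps\widehat M,\qquad |\pd_{e'}\tr H'|\le\eps^2\widehat M .
\]
\end{enumerate}
\end{lem}

\noindent{\em Proof. }
The statement is invariant under dilations, so we may assume $M=\eps^{1+\eta}$. Then $\widehat M=\eps^{-3\eta}$. We write $\tO(r)$ for a quantity bounded by $n^{Cn}r$. We shall twice use the identity
\begin{equation}\label{trace}
\tr\Psi^*H=\tr H(\Psi)+\tr\big(H(\Psi)(D\Psi D\Psi^T-I)\big).
\end{equation}

{\em Step 1: elongated cells.} Put $\Lambda=\eps^{-1+\eta}$. At a point $p$ take positively oriented orthonormal coordinates $(x_1,x_2)$, centered at $p$, with the $x_2$-axis along $e(p)$. Then $H(p)=\diag(m,1/m)$, and $\beta=m-1/m$ is bounded away from zero; it may have either sign. Define the norm $|z|_p=(z_1^2+z_2^2/\Lambda^2)^{1/2}$.

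By (\ref{hyp}) we have $|\pd_1H|\le M$ and $|\pd_2H|\le\eps M+CM|H-H(p)|$. As $M\Lambda=\eps^{2\eta}$, Gronwall's inequality gives the first of the estimates
\begin{equation}\label{frozen}
H(x)-H(p)=O(\eps^{1+\eta}),\qquad f(x)-f(p)=O(\eps^{2+\eta})\qquad(|x-p|_p\le100).
\end{equation}
The second follows because then $\pd_2f=O(\eps^2M)$. On this region $e$ turns by an angle $o(1/\Lambda)$, so the norms $|\cdot|_x$ and $|\cdot|_p$ agree up to a factor $1+o(1)$.

Let $p_1,p_2,\ldots$ be a maximal $\frac12$-separated set for the Riemannian metric defined by these norms, and put $\varrho_i(x)=|x-p_i|_{p_i}$. The ellipses $\{\varrho_i\le2/3\}$ cover the plane. Each ellipse $\{\varrho_i\le2\}$ meets only a bounded number of the others. We call $X=(x_1,x_2/\Lambda)$ the normalized coordinates at $p_i$. Choose a partition of unity $(\chi_i)$, with $\chi_i$ supported in $\{\varrho_i<1\}$ and with uniformly bounded derivatives in these coordinates.

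Let $\chi_-$ fall smoothly from $1$ to $0$ on $[1-n^{-2},1-\frac12n^{-2}]$, and let $\chi_+$ rise from $0$ to $1$ on $[1,1+n^{-2}]$. Define
\[
\zeta_i=\chi_-(\varrho_i)\prod_{j<i}\chi_+(\varrho_j),\qquad \psi_i=\chi_i\cdot\Big(1-\sum_j\zeta_j^2\Big).
\]
The $\zeta_i$ have disjoint compact supports, $\psi_i\ge0$, and $\sum_i(\zeta_i^2+\psi_i)=1$. In normalized coordinates the derivatives of $\zeta_i$ and $\psi_i$ up to order four are $\tO(1)$. Moreover $\psi_i$ is supported in a bounded number of the rings $\{|\varrho_j-1|\le n^{-2}\}$. A line meets such a ring in a set of normalized length $O(1/n)$. So the integral of $\psi_i$ along any line of the $X$-plane is $O(1/n)$.

{\em Step 2: a linear correction on the rings.} Fix $\chi_0\in C_c^\infty(-1,1)$ with integral one, and let $\pi_l\psi=\psi-\chi_0(X_l)\int\psi\,dX_l$ for $l=1,2$. The function $\pi_1\pi_2\psi_i=\psi_i+O(1/n)$ has integral zero along all horizontal and vertical lines. It therefore equals $\pd_{X_1}\pd_{X_2}F_i$ for a function $F_i$ supported in $[-1,1]^2$. Put
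\[
Y_i=\frac{f(p_i)\Lambda}{2\beta}\,(\pd_2F_i,\,-\pd_1F_i),
\]
with derivatives taken in the orthonormal coordinates at $p_i$. This vector field is divergence free, it is $\tO(\eps^{1+\eta})$ in $C^3$, and
\[
2\tr(H(p_i)DY_i)=f(p_i)\,\pi_1\pi_2\psi_i .
\]
Let $\Psi_1$ be the time-one map of $Y=\sum Y_i$, and put $H_1=\Psi_1^*H$. Then $\Psi_1=\id+Y+\tO(\eps^{2+2\eta})$ in $C^2$. By (\ref{hyp}) and (\ref{frozen}), the last term of (\ref{trace}) for $\Psi_1$ equals $\sum f(p_i)\pi_1\pi_2\psi_i+\tO(\eps^{2+2\eta})$ in $C^1$. Hence
\begin{gather}
\tr H_1=\tr H+f\sum\psi_i+O(\eps^2/n),\label{lin1}\\
|H_1-H|+|\nabla H_1|=\tO(\eps^{1+\eta}),\qquad \nabla\tr H_1=\tO(\eps^2).\label{lin2}
\end{gather}

{\em Step 3: waves inside the cells.} We work in the orthonormal coordinates at $p_i$. Let $s,V$ be as in Lemma~\ref{l:prof}. Let $s_1,s_2$ be the successive periodic primitives of $s$ in $t$, and $V_1$ the periodic primitive of $V$ in $y$, all with mean zero. Put
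\[
\zeta=\zeta_i\sqrt{f(p_i)}/\eps,\qquad k=\eps^{-2\eta},\qquad k'=2\beta m^{-1/2}k/\eps,
\]
\[
t=kx_1,\qquad y=k'x_2+2m^{-1}s_1(\zeta,t),
\]
\[
W=\eps\,m^{1/2}k^{-2}\,s_2(\zeta,t)+\eps\,m^{-1/2}k'^{-2}\,V_1(\zeta,t,y).
\]
The function $W$ vanishes outside the support of $\zeta_i$. For $j+l\le3$, the derivatives $\pd_1^j\pd_2^l$ of its two summands are $\tO(\eps k^{j-2}\Lambda^{-l})$ and $\tO(\eps k^j|k'|^{l-2})$, respectively. Denoting partial derivatives of $W$ by subscripts, we find
\begin{equation}\label{Wij}
\begin{gathered}
W_{11}=\eps m^{1/2}s+\tO(\eps^{1+\eta}),\qquad W_{22}=\eps m^{-1/2}V_y+\tO(\eps^{1+\eta}),\\
2\beta W_{12}=\eps^2\big(V_t+2m^{-1}sV_y\big)+\tO(\eps^{2+\eta}).
\end{gathered}
\end{equation}
In particular $W_{11},W_{22}=\tO(\eps)$ and $W_{12}=\tO(\eps^2)$. One further derivative multiplies these three bounds by $k$ in the direction $x_1$, and by $k/\eps$ in the direction $x_2$.

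Define $\Psi_2(x_1,x_2)=(x_1',x_2')$ by
\[
x_1=x_1'-W_2(x_1',x_2),\qquad x_2'=x_2-W_1(x_1',x_2).
\]
The maps that take $(x_1',x_2)$ to $(x_1,x_2)$ and to $(x_1',x_2')$ are diffeomorphisms with the same Jacobian $1-W_{12}$. So $\Psi_2$ is an area-preserving diffeomorphism. It is the identity outside the support of $\zeta_i$, and the maps for the different $i$ combine into a single one. We have $\Psi_2-\id=\tO(\eps/k)$ and
\[
\nabla x_1'=\frac{(1,\,W_{22})}{1-W_{12}},\qquad \nabla x_2'=(0,\,1-W_{12})-W_{11}\nabla x_1' .
\]
The derivative bounds stated after (\ref{Wij}) thus persist when the $W_{jl}$ are regarded as functions of $(x_1,x_2)$.

Put $B=D\Psi_2D\Psi_2^T-I=\tO(\eps)$. The quantity
\[
\tr(H(p_i)B)=m\big(|\nabla x_1'|^2-1\big)+m^{-1}\big(|\nabla x_2'|^2-1\big)
\]
is a smooth function of $W_{12}$, $W_{11}^2$, $W_{22}^2$ and $W_{11}W_{22}$. By (\ref{Wij}) it equals
\begin{multline*}
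2\beta W_{12}+mW_{22}^2+m^{-1}W_{11}^2-2m^{-1}W_{11}W_{22}+\tO(\eps^4)\\
=\eps^2\big(V_t+V_y^2+s^2\big)+\tO(\eps^{2+\eta})=f(p_i)\,\zeta_i^2+O(\eps^2/n),
\end{multline*}
where the last step uses (\ref{cell}).

{\em Step 4: conclusion.} Let $\Psi=\Psi_1\circ\Psi_2$, so that $H'=\Psi_2^*H_1$. On the support of $\zeta_i$, the matrix $H_1(\Psi_2)-H(p_i)$ and its gradient are $\tO(\eps^{1+\eta})$. Therefore (\ref{trace}) and (\ref{lin2}) give $\tr H'=\tr H_1+f\sum\zeta_i^2+O(\eps^2/n)$. Together with (\ref{lin1}) this proves (a).

We have $\Psi-\id=\tO(\eps^{1+\eta})$, $D\Psi-I=\tO(\eps)$ and $D^2\Psi=\tO(k)$. Only cells with $f(p_i)>0$ contribute, and their diameter is $O(\Lambda)=o(1/M)$. This proves (b).

On the support of $\zeta_i$, the derivative bounds of Step 3 and (\ref{lin2}) show that
\[
\pd_1H'=\tO(\eps k),\quad \pd_2H'=\tO(k),\quad \pd_1\tr H'=\tO(\eps^2k),\quad \pd_2\tr H'=\tO(\eps k).
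\]
If $e$ belongs to the larger eigenvalue of $H$, let $e'$ belong to the smaller eigenvalue of $H'$, and conversely. Since $H'=H(p_i)+\tO(\eps)$, the vector $e'$ makes an angle $\tO(\eps)$ with the $x_1$-axis. As $\widehat M=k\eps^{-\eta}$, this gives (c) on the supports. Elsewhere $H'=H_1$, and (c) follows from (\ref{lin2}). \done

\subsection*{A5. Flexibility}

Call a field $H:\real^2\to\Sp$ {\em tame} if it is bounded, of class $C^1$, and has bounded gradient.

\begin{lem}\label{l:push}
Let $H$ be tame with $\inf\tr H>2$. Let $F\ge0$ be a bounded $C^1$ function with bounded gradient, and let $\nu'>0$. Then there is a smooth area-preserving diffeomorphism $\Psi$, with bounded first and second derivatives, such that
\[
|\tr\Psi^*H-\tr H-F|\le\nu',\qquad |\Psi-\id|\le\nu',
\]
and $\Psi=\id$ at distances greater than $\nu'$ from $\{F>0\}$. The field $\Psi^*H$ is again tame.
\end{lem}

\noindent{\em Proof. }
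Apply Lemma~\ref{l:step} $N$ times with $f=F/N$ and $\eps^2=(1+\sup F)/N$. Each time choose $M$ so large that (\ref{hyp}) holds and $M\ge(1+\sup F)/\nu'$. The errors in (a) add up to at most $C_0(1+\sup F)/n(\eps)$, which tends to zero as $N\to\infty$. In particular, one interval $[b_-,b_+]$ serves for all the steps. \done

\bigskip\noindent
{\em Proof of Theorem \ref{t:flex}. }
Put $H=g/\lambda$ and $b=\lambda+1/\lambda$. Then $H$ is tame and $\sup\tr H<b$. We must achieve $\tr\Phi^*H=b$. Choose $\eta\in(0,1/4)$ with $a<(1-\eta)/\sqrt{2(1+5\eta)}$.

{\em Step 1: removal of isotropic points.} The formula $\tr(P^{-1}P')=2\cosh d(P,P')$ makes $\Sp$ a hyperbolic plane. Linear changes of coordinates with determinant one act on it transitively by isometries. For some $r>0$, the values of $H$ lie within the distance $\log\lambda-4r$ of $I$. Choose $P_0$ with $d(P_0,I)=\log\lambda-3r$, and points $P_1,\ldots,P_N=I$ on the segment from $P_0$ to $I$ with $d(P_j,P_{j+1})\le r/2$.

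We show by induction that a suitable pullback of $H$ has all its values within the distance $\log\lambda-r$ of $I$, and at a distance of at least $r$ from $P_j$. For $j=0$ this is true of $H$ itself. Suppose that $\widetilde H$ has the property for $j$. Its values have a distance of at least $r/2$ from $P_{j+1}$. In linear coordinates in which $P_{j+1}$ is the identity matrix, we may therefore apply Lemma~\ref{l:push}. Put $c=2\cosh(3r/2)$. Take for $F$ a smooth nonnegative function of $\tr\widetilde H$ that is uniformly close to $(c-\tr\widetilde H)_+$ and vanishes where $\tr\widetilde H\ge c$, and take $\nu'$ small.

The new trace is everywhere at least $2\cosh r$. Where the field has changed, the old trace was at most $c+O(\nu')$, so the new one is at most $2\cosh2r$. Thus all new values have a distance of at least $r$ from $P_{j+1}$, and those that have changed lie within $2r$ of it. The latter lie within $\log\lambda-r$ of the original $I$. This completes the induction, and for $j=N$ the trace lies in a compact subset of $(2,b)$.

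Let $\eps_0$ be small. One more application of Lemma~\ref{l:push} gives a smooth area-preserving $\Phi_0$, with bounded first and second derivatives and with $|\Phi_0-\id|\le\nu/2$, such that $H_0=\Phi_0^*H$ satisfies the case $q=0$ of
\begin{equation}\label{def}
\tfrac14\eps_q^2\le b-\tr H_q\le\eps_q^2 .
\end{equation}

{\em Step 2: iteration.} Define
\[
\eps_{q+1}^2=4C_0\,\eps_q^2/n(\eps_q),\qquad M_{q+1}=M_q\,\eps_q^{-1-5\eta},\qquad f_q=b-\tr H_q-\tfrac12\eps_{q+1}^2,
\]
where $C_0$ belongs to $b_-=1+b/2$ and $b_+=b$. Since $\eps_0$ is small, $\eps_q^{2+\eta}\le\eps_{q+1}^2\le\eps_q^2/4$ for all $q$. Choose $M_0\ge1$ so large that (\ref{hyp}) holds for $(H_0,f_0,\eps_0,M_0)$ and $|D^2\Phi_0|\le M_0$.

Suppose that (\ref{hyp}) and (\ref{def}) hold at stage $q$. Then $0\le f_q\le\eps_q^2$. Let $\Psi_q$ be given by Lemma~\ref{l:step}, and put $\Phi_{q+1}=\Phi_q\circ\Psi_q$ and $H_{q+1}=\Phi_{q+1}^*H$. Part (a) gives (\ref{def}) at stage $q+1$. Part (c) gives (\ref{hyp}) at stage $q+1$, with the field $e'$, because $\widehat M=\eps_q^\eta M_{q+1}$.

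From $H\ge I/\lambda$ and $\tr H_q\le b$ we get $|D\Phi_q|^2\le\lambda b$. The chain rule and part (b) then give, inductively,
\[
|D^2\Phi_q|\le M_q,\qquad |D\Phi_{q+1}-D\Phi_q|\le C\eps_q^{1-\eta},\qquad |\Phi_{q+1}-\Phi_q|\le C\eps_q^2 .
\]
So $\Phi_q-\id$ converges in $C^1$, and the limit map $\Phi$ satisfies $|\Phi-\id|\le\nu$ if $\eps_0$ is small. It has Jacobian one and is proper, hence it is a diffeomorphism of the plane. By (\ref{def}), $\Phi^*g$ has the determinant and trace (\ref{dettr}). It therefore equals $G_v$ for a context $v$.

{\em Step 3: the modulus.} Let $r=|x-x'|$ satisfy $1/M_{q+2}<r\le1/M_{q+1}$. Then
\[
|D\Phi(x)-D\Phi(x')|\le M_qr+C\eps_q^{1-\eta}\le C'\eps_q^{1-\eta}.
\]
Since $\log n(\eps)\sim\log\log(1/\eps)$, Lemma~\ref{l:seq} applies to $A_q=\log(1/\eps_q)$ and $L_q=\log M_q$ with $\kappa=1+5\eta$. It shows that $\log(1/r)\sim L_q$ and, by the choice of $\eta$, that $\eps_q^{1-\eta}\le\mu_a(r)$ for large $q$. Thus $D\Phi$ has the modulus $C\mu_a$, and so do $G_v$ and $v$. \done

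\subsection*{A6. The examples}

In Cartesian coordinates the metric (\ref{rot}) is $\lambda\big(mI+(m^{-1}-m)\,x\otimes x/r^2\big)$, which is smooth because $m(0)=1$. With $P=2sm$ it reads $\lambda(ds^2/P+P\,d\vartheta^2)$, whose curvature is $-P''/(2\lambda)$.

\bigskip\noindent
{\em Proof of Proposition \ref{p:plane}. }
(a) Suppose that $K$ does not change sign. By Theorem~\ref{t:rigid}, one of the locally Lipschitz fields $w=v$ and $w=v^\bot$ satisfies $\dv(w\dv w)\le0$. Its flow $F_t$ exists for all $t$, since $|w|=1$. For a test function $\psi\ge0$ put $\psi_t=\psi\circ F_{-t}$ and $J(t)=\int\psi_t$. From $\pd_t\psi_t=-\langle w,\nabla\psi_t\rangle$ we obtain
\[
J'(t)=\int\psi_t\,\dv w,\qquad J''(t)=\int\psi_t\,\dv(w\dv w)\le0 .
\]
A nonnegative concave function on $\real$ is constant. Hence $\dv w=0$, and $K=0$ by (\ref{curv}). The argument now applies to both fields. So $\dv v=\dv v^\bot=0$, which means that the angle of $v$ is constant.

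(b) Apply Theorem~\ref{t:flex} to the metrics of type 1, which have bounded gradient. For $c\ne0$ the resulting $v$ is not constant, because $K\ne0$. If it were constant for $c=0$, then $\Phi$ would be an isometry between two constant metrics, and so affine. Being at bounded distance from the identity it would be a translation, which contradicts $G_v\ne\lambda I$. By (a), none of these contexts is locally Lipschitz. \done

\bigskip\noindent
{\em Proof of Proposition \ref{p:hyp}. }
If $K_0R^2<4(1-1/\lambda)$, then $1\le m=1+\lambda K_0r^2/4<\lambda$ for $r\le R+2\nu$, with some $\nu>0$. Continue $m$ smoothly so that it stays in a compact subset of $[1,\lambda)$ and is eventually constant. The map $\Phi$ of Theorem~\ref{t:flex} then takes $\Xi$ into the region where $g$ has curvature $-K_0$.

For the converse we use Bol's inequality \cite[\S2]{BZ88}: on a smooth surface of curvature at most $-K_0$, a closed topological disc of area $A$ with rectifiable boundary of length $L$ satisfies $L^2\ge4\pi A+K_0A^2$. The map $u$ in (\ref{iso}) makes $\Xi$ such a surface. A concentric disc of radius $r<R$ has $A=\lambda\pi r^2$ and $L\le2\pi\lambda r$. Hence $K_0r^2\le4(1-1/\lambda)$, and we let $r\to R$. \done

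\begin{thebibliography}{99}\small

\bibitem{ASK14} Aharoni, H., Sharon, E., \& Kupferman, R. (2014). Geometry of thin nematic elastomer sheets. {\it Physical Review Letters}, {\it 113}, 257801.

\bibitem{AP89} Anderson, J. M., \& Pitt, L. D. (1989). Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$. {\it Proceedings of the London Mathematical Society}, {\it 59}, 558--592.

\bibitem{AU26} Ando, N., \& Umehara, M. (2026). A simple construction of smooth counterexamples to the Loewner and Carath\'eodory conjectures. arXiv:2610.34036.

\bibitem{BZ88} Burago, Yu. D., \& Zalgaller, V. A. (1988). {\it Geometric inequalities}. Berlin: Springer.

\bibitem{CVY24} Chen, R. M., Vasseur, A. F., \& Yu, C. (2024). Non-uniqueness for continuous solutions to 1D hyperbolic systems. arXiv:2407.02927.

\bibitem{CG00} Chuaqui, M., \& Gevirtz, J. (2000). Constant principal strain mappings on 2-manifolds. {\it SIAM Journal on Mathematical Analysis}, {\it 32}, 734--759.

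\bibitem{CET94} Constantin, P., E, W., \& Titi, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. {\it Communications in Mathematical Physics}, {\it 165}, 207--209.

\bibitem{CDS12} Conti, S., De Lellis, C., \& Sz\'ekelyhidi, L., Jr. (2012). $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. {\it Abel Symposia}, {\it 7}, 83--116.

\bibitem{DM99} Dacorogna, B., \& Marcellini, P. (1999). {\it Implicit partial differential equations}. Boston: Birkh\"auser.

\bibitem{Daf06} Dafermos, C. M. (2006). Continuous solutions for balance laws. {\it Ricerche di Matematica}, {\it 55}, 79--91.

\bibitem{DY84} DeTurck, D. M., \& Yang, D. (1984). Existence of elastic deformations with prescribed principal strains and triply orthogonal systems. {\it Duke Mathematical Journal}, {\it 51}, 243--260.

\bibitem{EW12} Ehm, W., \& Wackermann, J. (2012). Modeling geometric--optical illusions: A variational approach. {\it Journal of Mathematical Psychology}, {\it 56}, 404--416. arXiv:1211.6615.

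\bibitem{EW16} Ehm, W., \& Wackermann, J. (2016). Geometric--optical illusions and Riemannian geometry. {\it Journal of Mathematical Psychology}, {\it 71}, 28--38. arXiv:1610.02227.

\bibitem{FSC18} Franceschiello, B., Sarti, A., \& Citti, G. (2018). A neuromathematical model for geometrical optical illusions. {\it Journal of Mathematical Imaging and Vision}, {\it 60}, 94--108.

\bibitem{Gev92} Gevirtz, J. (1992). On planar mappings with prescribed principal strains. {\it Archive for Rational Mechanics and Analysis}, {\it 117}, 295--320.

\bibitem{Gia83} Giaquinta, M. (1983). {\it Multiple integrals in the calculus of variations and nonlinear elliptic systems}. Princeton: Princeton University Press.

\bibitem{GAE19} Griniasty, I., Aharoni, H., \& Efrati, E. (2019). Curved geometries from planar director fields: Solving the two-dimensional inverse problem. {\it Physical Review Letters}, {\it 123}, 127801. arXiv:1902.09902.

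\bibitem{Her61} Hering, E. (1861). {\it Beitr\"age zur Physiologie I}. Leipzig: Engelmann.

\bibitem{Kui55} Kuiper, N. H. (1955). On $C^1$-isometric imbeddings I, II. {\it Indagationes Mathematicae}, {\it 17}, 545--556, 683--689.

\bibitem{Lun47} Luneburg, R. K. (1947). {\it Mathematical analysis of binocular vision}. Princeton: Princeton University Press.

\bibitem{MS99} M\"uller, S., \& \v{S}ver\'ak, V. (1999). Convex integration with constraints and applications to phase transitions and partial differential equations. {\it Journal of the European Mathematical Society}, {\it 1}, 393--422.

\bibitem{Nas54} Nash, J. (1954). $C^1$ isometric imbeddings. {\it Annals of Mathematics}, {\it 60}, 383--396.

\bibitem{Sup77} Suppes, P. (1977). Is visual space Euclidean? {\it Synthese}, {\it 35}, 397--421.

\end{thebibliography}

\end{document}
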